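# The Limits of Algebraic Monge Properties: A Probe Dichotomy for Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bein, Brucker, Larmore and Park showed that a shortest path under algebraic Monge costs can be found with $O(n)$ semigroup operations if the composition is strictly compatible with the order. We determine how far this hypothesis can be weakened. For a totally ordered commutative monoid whose identity is its least element, a shortest path from the first to the last of $n$ vertices can be found by reading $o(n^2)$ costs in expectation if and only if $a\prec b$ implies $a*b\prec b*b$. If this condition fails, every randomized algorithm reads $\Omega(n^2)$ costs. If it holds, an expected $O(n\lg^2 n)$ suffice; this bound counts costs read, not running time. When the monoid is also naturally ordered, the dichotomy holds for running time, with expected time $O(n\lg^3 n)$ on the easy side. Finally, we construct a monoid that satisfies the condition but in which finding the distances to all vertices requires reading $\Omega(n^2)$ costs.

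## 1 Introduction

An *ordered commutative semigroup* $(H,*,\preceq)$ is a commutative semigroup with a total order such that $a\preceq b$ implies $a*c\preceq b*c$. Consider the directed graph with vertices $1,\dots,n$ and an edge $(i,j)$ of cost $c[i,j]\in H$ for every $i<j$. The cost of a path is the product of its edge costs. The *unrestricted shortest-path problem* asks for a cheapest path from $1$ to $n$, and the *$k$-edge problem* asks for a cheapest such path with exactly $k$ edges. We assume throughout that the costs are *algebraic Monge*:

$$c[i,j]*c[i',j']\;\preceq\; c[i,j']*c[i',j]\qquad (i<i'<j<j').\tag{1}$$

A rectangular array is algebraic Monge if this inequality holds for all $i<i'$ and $j<j'$.

For real addition, Wilber [14] and Larmore and Schieber [11] solve the unrestricted problem in $O(n)$ time. Matrix searching [2] solves the $k$-edge problem in $O(kn)$ time. A line of improvements that includes [3] recently reached $O(n\lg n)$ in the work of Chi and Lian [7].

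The closest work to ours is that of Bein, Brucker, Larmore and Park [4,5]. They extend the $O(n)$ and $O(kn)$ bounds to every *strictly compatible* semigroup, meaning that $a\prec b$ implies $a*c\prec b*c$ for all $c$. They note that total monotonicity can fail without this hypothesis, and they treat the bottleneck semigroup by strengthening (1). We know of no earlier determination of the semigroups for which (1) alone permits a subquadratic algorithm.

In this paper we show that the deciding condition is the single case $c=b$ of strict compatibility. Call $H$ *self-strict* if

$$a\prec b\quad\Longrightarrow\quad a*b\prec b*b .$$

Call $H$ a *nonnegative monoid* if it has an identity $\varepsilon$ that is also its least element. Our main measure is the number of *probes*, that is, of costs read. The semigroup is fixed and known, and other computation is free. We prove the following.

- If $H$ is a nonnegative monoid that is not self-strict, the unrestricted problem needs $\Omega(n^2)$ probes, even with randomization. The $k$-edge problem needs $\Omega((n-k)^2)$ probes for $3\le k<n$.
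- If $H$ is any self-strict semigroup, the two problems can be solved with $O(n\lg^2 n)$ and $O(kn\lg^2 n)$ expected probes, respectively.

Thus, for the unrestricted problem, no nonnegative monoid has an intermediate probe complexity such as $n^{3/2}$. The lower bound needs some hypothesis like nonnegativity, since the path problem is trivial when all products are equal. For finding the least entry of an algebraic Monge array, the dichotomy holds for every ordered commutative semigroup.

The hard side contains $\max$, addition truncated at a positive ceiling, and addition with an absorbing $\infty$. The easy side contains the *time–cost semigroup* of algebraic optimization (see [6]). Its elements are real pairs $(t,x)$ with $x>0$, ordered lexicographically. The product of two pairs with different times $t$ is the larger pair, and $(t,x)*(t,y)=(t,x+y)$. This semigroup is not strictly compatible, and its Monge arrays need not be totally monotone.

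We claim no running time for the general upper bound, whose algorithm uses limits that need not be computable with finitely many semigroup operations. For a smaller class that includes the time–cost semigroup, we give a separate algorithm with expected running time $O(n\lg^3 n)$. Whether nearly linear time is possible for all self-strict semigroups remains open.

Several tools are classical. We use monotone chains of entries as certificates, as in Hoffman's rule [10], and Hölder's construction of real-valued homomorphisms (see [8]). We discard edges one order of magnitude at a time, in the spirit of Tardos [13]. We also use the binary search of Hirschberg and Larmore [9], and random priorities as in [12].

Section 2 proves the lower bound. Section 3 reduces a self-strict instance to a sequence of real instances, and Section 4 solves the whole sequence with few probes. Section 5 treats running time. Section 6 constructs a self-strict monoid in which computing all distances from vertex $1$, as the algorithms of [4,11,14] do, needs $\Omega(n^2)$ probes.

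## 2 A Quadratic Lower Bound

Our lower bounds use the standard argument of hiding a single entry.

**Lemma 2.1.** *Let $C_1,\dots,C_N$ be inputs, each differing from an input $C$ in one entry, with these $N$ entries distinct. Suppose no output is correct for more than $r$ of the $C_i$. Then an algorithm that is correct with probability at least $2/3$ on every input makes at least $2N/3-r$ expected probes on $C$.*

*Proof.* The runs on $C$ and $C_i$ agree until the altered entry is probed. So with probability at least $2/3$, the run on $C$ probes that entry or gives an output correct for $C_i$. Sum over $i$. ∎

**Theorem 2.2.** *Let $H$ be a nonnegative monoid that is not self-strict. An algorithm with error probability at most $1/3$ needs $\Omega(n^2)$ expected probes for the unrestricted problem, and $\Omega((n-k)^2)$ for the $k$-edge problem with $3\le k<n$ as $n-k$ grows. This holds even if the costs form a full $n\times n$ algebraic Monge array.*

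*Proof.* Choose $a\prec b$ with $a*b=b*b$. For the unrestricted problem put $k=3$. Let $s=k-2$ and $h=\lfloor (s+n-1)/2\rfloor$. Call position $(i,j)$ *cheap* if $i\le s$ and $j\le h$, or if $i>h$ and $j=n$. Let $C$ have $\varepsilon$ in the cheap positions and $b$ elsewhere. For each $(p,q)$ with $s<p\le h<q<n$, obtain $C_{pq}$ by lowering entry $(p,q)$ to $a$. There are $\lfloor (n-k+1)^2/4\rfloor$ such arrays.

We check the Monge inequality for $i<i'$ and $j<j'$. If neither $(i,j')$ nor $(i',j)$ is cheap, the right side is $b*b$, and every entry is at most $b$. Otherwise $i,i'\le s$, or $j,j'\le h$, or $i,i'>h$. In each of these cases the two rows or the two columns are identical, so equality holds.

Every path from $1$ to $n$ has exactly one edge $(i,j)$ with $i\le h<j$. In $C_{pq}$ the path costs at least $b$ unless this edge is $(p,q)$. The path $1,2,\dots,s,p,q,n$ has $k$ edges and costs $a$. Hence every optimal path uses $(p,q)$, and Lemma 2.1 applies with $r=1$. ∎

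## 3 Staircases and a Reduction to Real Costs

In this section and the next, a *path* runs from $1$ to $n$ unless we say otherwise. We write $c(e)$ and $c(P)$ for the costs of an edge and a path.

Order the edges coordinatewise, with meet $\wedge$ and join $\vee$. Two edges are incomparable exactly when one is strictly nested in the other, and (1) says

$$c(e\wedge f)*c(e\vee f)\preceq c(e)*c(f).$$

A nonempty edge set $E$ is *closed* if it is closed under $\wedge$ and $\vee$. It is *trim* if each of its edges lies on a path in $E$. The *rows* of $E$ are the tails of its edges, and the *columns* are the heads. A *staircase* of $E$ is a maximal chain in $E$.

**Lemma 3.1.** *Let $\Gamma$ be a staircase of a closed set $E$.*

*(a) If $x<y$ are consecutive in $\Gamma$ and differ in both coordinates, then every $z\in E$ satisfies $z\le x$ or $z\ge y$.*

*(b) $\Gamma$ has the same rows and columns as $E$. In particular, $\Gamma$ is trim if $E$ is.*

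*(c) The edges of $E$ in one column occupy an interval of the rows of $E$, and symmetrically.*

*Proof.* Let $x<y$ be consecutive in $\Gamma$ and let $z\in E$. The edge $(z\vee x)\wedge y\in E$ is obtained by clamping each coordinate of $z$ between those of $x$ and $y$. By maximality it equals $x$ or $y$. This proves (a). It also shows that no row or column lies strictly between those of $x$ and $y$. Since $\Gamma$ contains the least and greatest elements of $E$, (b) follows.

For (c), let $(u,v),(u'',v),(u',w)\in E$ with $u<u'<u''$. Then $(u',v)$ equals $(u,v)\vee(u',w)$ if $w\le v$, and $(u'',v)\wedge(u',w)$ otherwise. ∎

Fix a known closed and trim set $E_0$, such as the set of all edges, whose costs satisfy the Monge inequality. We seek a shortest path in $E_0$.

A *level* is a closed, trim set $E\subseteq E_0$ such that every path in $E$ is strictly cheaper than every path of $E_0$ not contained in $E$. The set $E_0$ is a level, and every level contains all shortest paths.

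The levels form a chain under inclusion. Indeed, if each of two levels had an edge missing from the other, each would contain a path missing from the other, and each of these two paths would be cheaper than the other. This chain depends only on the input.

**Lemma 3.2.** *Let $H$ be self-strict, let $E$ be a level, and let $\Gamma$ be a staircase of $E$. From the costs on $\Gamma$ we can either conclude that a cheapest path in $\Gamma$ is a shortest path, or specify a function $\varphi:E\to\mathbb R\cup\{\infty\}$ with the following properties.*

*(a) $\varphi$ is finite on $\Gamma$, and $\varphi(e)$ is determined by $e$, $c(e)$ and the costs on $\Gamma$.*

*(b) $\varphi(e\wedge f)+\varphi(e\vee f)\le\varphi(e)+\varphi(f)$ for all $e,f\in E$.*

*(c) The union $E'$ of the $\varphi$-shortest paths in $E$ is a level, and $\Gamma\not\subseteq E'$.*

*Proof.* We first make the costs on $\Gamma$ invertible. Let $M$ be the subsemigroup they generate. Multiply formal fractions $x/m$, with $x\in H$ and $m\in M$, in the usual way, and put

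$$x/m\le y/m'\iff x*m'*z\preceq y*m*z\ \text{ for some } z\in M .$$

This is a total preorder compatible with multiplication. Identifying equivalent fractions gives an ordered commutative monoid $L$, which we write additively. The map $x\mapsto\bar x=(x*m)/m$ is an order-preserving homomorphism, and it sends the elements of $M$ to invertible elements. Moreover, $\bar x\le\bar y$ exactly when $x*z\preceq y*z$ for some $z\in M$.

Let $\pi(1)=0$. For any other vertex $v$ of $E$, let $\pi(v)\in L$ be the least cost of a route from $1$ to $v$ in $\Gamma$. These elements are invertible. For $e=(u,v)\in E$ define

$$r(e)=\pi(u)+\overline{c(e)}-\pi(v),\qquad\text{and let}\qquad \delta=\max_{g\in\Gamma}r(g).$$

On $\Gamma$ the values of $r$ are invertible and nonnegative. The function $r$ satisfies the Monge inequality, and its sum along a path $P$ is $\overline{c(P)}-\pi(n)$.

We claim that each $e\in E$ has $r(e)\ge -N\delta$ for some integer $N\ge 0$. Use induction on the number of edges of $\Gamma$ incomparable with $e$. If there are none, then $e\in\Gamma$. Otherwise let $g$ be one. An edge of $\Gamma$ comparable with $e$ lies below both $e$ and $g$ or above both, so it is comparable with $e\wedge g$ and $e\vee g$. So is $g$ itself. The induction hypothesis therefore applies to these two edges, and

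$$r(e)\ge r(e\wedge g)+r(e\vee g)-\delta$$

proves the claim.

*Case 1: $\delta=0$.* Then $r\ge0$ on $E$ and $r=0$ on $\Gamma$. Let $a$ be the cost of a shortest path, and let $b$ be the least cost of a path in $\Gamma$. Every path $Q$ in $\Gamma$ has $a\preceq c(Q)$ and $\overline{c(Q)}=\pi(n)\le\bar a$. There are finitely many such paths, so a single $z\in M$ satisfies

$$a*z=c(Q)*z\quad\text{for all paths } Q \text{ in }\Gamma .$$

Every multiple of $z$ has the same property. Since $\Gamma$ is trim, we may assume that $z=c(Q_1)*\cdots*c(Q_t)$ for paths $Q_i$ in $\Gamma$, with $t$ a power of two. Replacing one factor at a time gives $a^t*z=z*z$.

Suppose $a\prec b$. Self-strictness gives $a^2\preceq a*b\prec b^2$, and by repetition $a^t\prec b^t\preceq z$. One more application gives $a^t*z\prec z*z$, a contradiction. Hence $a=b$.

*Case 2: $\delta>0$.* Since $\delta$ is invertible, its integer multiples are strictly increasing. For $x\in L$ bounded below by one of them, define

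$$\psi(x)=\inf\{p/q:\ p\in\mathbb Z,\ q\in\mathbb Z_{>0},\ qx\le p\delta\}\in\mathbb R\cup\{\infty\}.$$

If $p/q>\psi(x)$ then $qx<p\delta$, and if $p/q<\psi(x)$ then $qx>p\delta$. Adding such inequalities over a common denominator shows that $\psi(x+y)=\psi(x)+\psi(y)$, also when a value is infinite. Further, $\psi$ is nondecreasing, $\psi(0)=0$ and $\psi(\delta)=1$. Put $\varphi(e)=\psi(r(e))$. Properties (a) and (b) follow.

Let $d(v)$ and $d'(v)$ be the $\varphi$-distances in $E$ from $1$ to $v$ and from $v$ to $n$. They are finite by Lemma 3.1(b). The quantity

$$d(u)+\varphi(u,v)+d'(v)-d(n)\tag{2}$$

is nonnegative, satisfies (b), and vanishes exactly on $E'$. So $E'$ is closed. It is trim by definition, and all its paths are $\varphi$-shortest.

A path $P$ in $E$ has $\varphi(P)=\psi(\overline{c(P)}-\pi(n))$, which is nondecreasing in $c(P)$. Hence the paths in $E'$ are strictly cheaper than the other paths in $E$, and $E'$ is a level. Finally, $\Gamma$ contains a path of $\varphi$-cost $0$, and also a path of $\varphi$-cost at least $1$ through an edge with $r=\delta$. Thus $\Gamma\not\subseteq E'$. ∎

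## 4 An Algorithm with Nearly Linear Probe Complexity

Repeated use of Lemma 3.2 solves the problem, but there may be many repetitions, so we cannot afford $n$ probes for each. We first show that a repetition need only pay for the staircase edges it destroys. We then choose the staircases so that few edges ever appear in them. Probed costs are stored, so no edge is paid for twice.

We *know* a level $E$ if we know its vertices, know one of its edges in each row and each column, and can decide whether $e\in E$ by probing $e$ alone. Initially we know $E_0$.

**Lemma 4.1.** *In the second alternative of Lemma 3.2, suppose we know $E$ and the costs on $\Gamma$. Then $O(|\Gamma\setminus E'|\lg n)$ further probes suffice to know $E'$.*

*Proof.* It suffices to compute $d$ and $d'$, together with an edge attaining each distance. The vertices of $E'$ are those with $d(v)+d'(v)=d(n)$, their attaining edges lie in $E'$, and (2) gives the membership test. By symmetry we treat only $d$.

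Extend $\varphi$ by $\infty$ to all pairs $u<v$ of vertices of $E$. The Monge inequality persists, and each value costs at most one probe. The set $F$ on which $\varphi$ is finite is closed and contains $\Gamma$.

Write $A[u,v]=d(u)+\varphi(u,v)$. Call $(u,v)\in\Gamma$ *slack* if $A[u,v]>d(v)$; slack edges lie outside $E'$. Let $(u,\gamma(u))$ be the first edge of $\Gamma$ in row $u$.

We process the rows in increasing order. Each later column has an *owner*, a processed row that minimizes $A$ in that column. Row $1$ initially owns all columns. Row $u$ *takes* a column $v>u$ from its owner $o$ if $A[u,v]<A[o,v]$, or if these values are equal and $v\ge\gamma(u)$.

We claim that if $u$ takes $v$, then it takes every $v'>v$. Let $o'$ own $v'$. Every column before $\gamma(u)$ has an edge of $\Gamma$ in an earlier row. So if $A[o',v']=\infty$, then $v'\ge\gamma(u)$ and $u$ takes $v'$.

Now let $A[o',v']$ be finite. Then $A[u,v]$ is finite too. For otherwise $v>\gamma(u)$, and $F$ contains $(u,\gamma(u))$ and $(u,\gamma(u))\vee(o',v')=(u,v')$ but not $(u,v)$, contrary to Lemma 3.1(c). The Monge inequality now gives

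$$A[u,v']-A[o',v']\le A[u,v]-A[o',v]\le 0,\tag{3}$$

with all terms finite. The last inequality is strict if $v<\gamma(u)$. In either case $u$ takes $v'$, as claimed.

Binary search therefore processes a row $u>1$ with $O(\lg n)$ probes. Let $y=(u,\gamma(u))$, and let $x$ be its predecessor in $\Gamma$. In two situations no probe is needed, because $u$ takes exactly the columns $v\ge\gamma(u)$:

1. The edges $x$ and $y$ differ in both coordinates. Here Lemma 3.1(a) applies.
2. We have $x=(o,\gamma(u))$, row $o$ owns $\gamma(u)$, and $A[x]=A[y]$. Here taking an earlier column would give $A[y]<A[x]$ by (3).

In the remaining cases, $x$ and $y$ share a column, and either their values differ or the row of $x$ failed to take that column. Then $x$ or $y$ is slack, and we charge the search to it.

When all rows before $v$ have been processed, $d(v)=A[o,v]$ for the owner $o$. This value is already available if $(o,v)\in\Gamma$. Otherwise choose $(u,v)\in\Gamma$. If $u>o$, then $u$ failed to take $v\ge\gamma(u)$. If $u<o$, then $v<\gamma(o)$, so $o$ strictly beat all earlier rows in column $v$. In both cases $(u,v)$ is slack, and we charge the probe to it. Each slack edge is charged $O(1)$ times. ∎

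At the start of the algorithm, give every vertex one priority as a row and another as a column, all independent and uniform in $[0,1]$. For an edge $e$, let $\mathrm{lo}(e)$ and $\mathrm{hi}(e)$ be the smaller and the larger of the priorities of its row and its column. Call $e\in E_0$ *exposed* for a level $E$ if no $f\in E$ incomparable with $e$ has $\mathrm{hi}(f)<\mathrm{lo}(e)$. Let $X$ be the set of edges that are exposed for some level containing them.

**Lemma 4.2.** *The expected size of $X$ is $O(n\lg n)$.*

*Proof.* The edges $(u,v)\in E_0$ with a fixed sum $u+v$ are pairwise nested. Since the levels form a chain, we can list these edges so that each level meets the list in an initial segment. The list does not depend on the priorities.

Let $e$ be its $t$-th edge. Among the earlier edges, fix $s=\lceil (t-1)/2\rceil$ that all lie inside $e$ or all enclose $e$. Every level containing $e$ contains these edges. By closure it contains all $s^2$ edges from their $s$ rows to their $s$ columns, and each of those is incomparable with $e$.

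So if $e\in X$, either all $s$ rows or all $s$ columns have priority above $\mathrm{lo}(e)$. Each of these events has probability $2/(s+2)$. Hence $\Pr[e\in X]\le 4/(s+2)\le 8/t$. Summing over $t$ and over the fewer than $2n$ values of $u+v$ proves the lemma. ∎

The *greedy staircase* of a level $E$ is built by scanning the edges of $E_0$ between vertices of $E$ in order of nondecreasing $\mathrm{hi}$. An edge is a *candidate* if it is comparable with all edges chosen before it. A candidate is chosen if it lies in $E$. The result is a maximal chain of $E$, and only candidates need membership tests.

**Lemma 4.3.** *Every candidate is exposed for $E$. In particular, the greedy staircase is contained in $X$.*

*Proof.* Let $e$ be a candidate and let $F=\{f\in E:\mathrm{hi}(f)<\mathrm{lo}(e)\}$. We may assume that $F$ is nonempty. It is closed, and the chosen edges in $F$ form a staircase of $F$, all of whose edges are comparable with $e$.

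If $e$ lies below or above this whole staircase, then it lies below or above all of $F$. Otherwise $x<e<y$ for two consecutive edges of the staircase. Since $e$ shares no row or column with $F$, the edges $x$ and $y$ differ in both coordinates. By Lemma 3.1(a), $e$ is comparable with all of $F$. ∎

**Theorem 4.4.** *Let $H$ be self-strict, and let $E_0$ be a known closed, trim edge set on $n$ vertices with algebraic Monge costs. A randomized algorithm that is always correct finds a shortest path in $E_0$ with $O(n\lg^2 n)$ expected probes. In particular, this bound holds for the unrestricted problem.*

*Proof.* Start with $E=E_0$. Build the greedy staircase $\Gamma$ of $E$, probing its edges, and apply Lemma 3.2. In the first alternative, return a cheapest path in $\Gamma$. In the second, pass to $E'$ by Lemma 4.1 and repeat. The level shrinks each time, so the algorithm terminates with a shortest path.

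By Lemma 4.2 it suffices to bound the number of probes by $O(|X|\lg n)$. The sets $\Gamma\setminus E'$ from different rounds are disjoint subsets of $X$, which accounts for all uses of Lemma 4.1. Successful membership tests of candidates probe only edges of $X$.

It remains to handle failed tests. Let $e=(u,v)$ be a candidate outside $E$, and suppose $\mathrm{lo}(e)$ is the priority of column $v$. We know an edge $(u_0,v)\in E$; suppose $u<u_0$. The other three cases are symmetric. Using Lemma 3.1(c), we find by binary search the least $u_1$ with $e_1=(u_1,v)\in E$. Then $u<u_1$. We record that edges into $v$ with tail less than $u_1$ are absent from this and all later levels, and never test them again.

We claim that $e_1$ is exposed for $E$. Let $f=(p,q)\in E$ be incomparable with $e_1$. If $p<u_1$ and $q>v$, then $f\wedge e_1=(p,v)\in E$, contradicting the choice of $u_1$. So $p>u_1>u$ and $q<v$, and $f$ is incomparable with $e$. Lemma 4.3 gives $\mathrm{hi}(f)\ge\mathrm{lo}(e)\ge\mathrm{lo}(e_1)$, as required.

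Thus $e_1\in X$, and we charge it the $O(\lg n)$ probes of the failed test and the search. Because of the record, each edge of $X$ is charged at most once in each of the four cases. ∎

**Corollary 4.5.** *If $H$ is self-strict, the $k$-edge problem can be solved with $O(kn\lg^2 n)$ expected probes.*

*Proof.* Take as vertices the pairs $(t,v)$ such that some $k$-edge path reaches $v$ after $t$ edges, ordered lexicographically. Join $(t,u)$ to $(t+1,v)$ at cost $c[u,v]$ when $u<v$. Nested edges join the same two layers, so this edge set is closed and its costs are algebraic Monge. It is also trim, and it has $O(kn)$ vertices. Apply Theorem 4.4. ∎

**Corollary 4.6.** *Let $H$ be any ordered commutative semigroup. Locating a least entry of an $n\times n$ algebraic Monge array takes $O(n\lg^2 n)$ expected probes if $H$ is self-strict, and $\Omega(n^2)$ otherwise.*

*Proof.* For the upper bound, join a source to all rows, the rows to the columns, and all columns to a sink. Let the edges at the source and the sink contribute no factor to a path's cost. They are comparable with all edges, and the proofs above apply unchanged if we give them the value $0$ in $L$.

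For the lower bound, take $a\prec b$ with $a*b=b*b$. The constant array $b$ stays Monge when any one entry is lowered to $a$, so Lemma 2.1 applies with $r=1$. ∎

## 5 Nearly Linear Time for Naturally Ordered Semigroups

We now count running time, charging one unit for a probe, a composition or a comparison. We assume a condition that lies between strict compatibility and self-strictness:

$$a\prec b\ \text{ and }\ c\preceq b\quad\Longrightarrow\quad a*c\prec b*c.\tag{4}$$

A semigroup is *naturally ordered* if $c\prec b$ implies $b=c*x$ for some $x$. This divisibility axiom is customary in algebraic optimization [6]. A naturally ordered, self-strict semigroup satisfies (4), since $a*c=b*c$ with $c\preceq b$ would give $a*b=b*b$. The time–cost semigroup is an example.

**Lemma 5.1.** *Assume (4), and let $A$ be an algebraic Monge array. Suppose $(p-q)(\ell-j)<0$, $A[p,\ell]\prec A[p,j]$ and $A[q,j]\preceq A[q,\ell]$. Then $A[p,j]\prec A[q,j]=A[q,\ell]$.*

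*Proof.* Denote the entries in the two hypotheses by $a\prec b$ and $c\preceq d$. The Monge inequality is $b*d\preceq a*c$, which forces $a*c=b*c=a*d$. By (4), $b\prec c$. If also $c\prec d$, then (4) gives $d\prec a$, which is impossible. ∎

**Lemma 5.2.** *Assume (4). The row minima of an algebraic Monge array with at most $N$ rows and $N$ columns can be found in $O(N\lg^2N)$ expected time.*

*Proof.* Let $\mu_p$ be the minimum of row $p$. Each column $\ell$ carries an interval $I_\ell$ of rows and a *cap* $\kappa_\ell\in H\cup\{\infty\}$, where $\infty$ exceeds all of $H$. To *reset* a column is to give it all rows and the cap $\infty$. Initially all columns are reset. We maintain the following invariant.

> For every unprocessed row $p$ and every $t\in H$ with $t\succ\mu_p$, some column $\ell$ has $p\in I_\ell$ and $A[p,\ell]\prec t\prec\kappa_\ell$.

Call such a column a *witness* for $(p,t)$.

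Process the rows in random order. For row $q$, probe the columns with $q\in I_\ell$ in order of nonincreasing cap. Stop when the next cap is at most the least value $\beta$ seen so far. This scans all of

$$S_q=\{\ell:\ q\in I_\ell,\ \kappa_\ell\succ\mu_q\},$$

which is nonempty because it contains the columns reset most recently. After $S_q$ is scanned we have $\beta=\mu_q$, since otherwise a witness for $(q,\beta)$ would lie in $S_q$. So exactly $S_q$ is scanned.

Let $\lambda$ and $\rho$ be the first and last columns of $S_q$ that attain $\mu_q$, and reset them. Update every other $\ell\in S_q$ as follows.

1. If $A[q,\ell]=\mu_q$, set $\kappa_\ell=\mu_q$.
2. Otherwise, delete from $I_\ell$ the rows $p\le q$ if $\ell>\lambda$, and the rows $p\ge q$ if $\ell<\lambda$.

Suppose $\ell$ ceases to be a witness for $(p,t)$. Under rule 2, Lemma 5.1 gives $A[p,\lambda]\preceq A[p,\ell]$, so $\lambda$ is a witness. Under rule 1 we have $\mu_q\preceq t$ and $\lambda<\ell<\rho$. Put $j=\lambda$ if $p<q$, and $j=\rho$ otherwise. Lemma 5.1 gives $A[p,j]\preceq A[p,\ell]$ or $A[p,j]\prec\mu_q$, so $j$ is a witness. The invariant is preserved.

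To count probes, let $C_\ell$ be the set of unprocessed rows $p\in I_\ell$ with $\mu_p\prec\kappa_\ell$. The next row $q$ scans $\ell$ exactly when $q\in C_\ell$. Call such a scan *central* if each of the three conditions $p\le q$, $p\ge q$ and $\mu_p\succeq\mu_q$ holds for at least a tenth of the rows $p\in C_\ell$. Given the past and the event $q\in C_\ell$, the scan is central with probability at least $7/10$.

Unless $\ell$ is reset, a central scan shrinks $C_\ell$ by at least a tenth. It then lowers $\sum_\ell\lg(1+|C_\ell|)$ by at least a positive constant. This sum starts at $O(N\lg N)$, and it rises only through the at most $2N$ resets, each time by $O(\lg N)$. So there are $O(N\lg N)$ central scans, and $O(N\lg N)$ scans in expectation.

The structure of Agarwal et al. [1] maintains weighted intervals under insertion and deletion, and finds a heaviest interval containing a given point, in $O(\lg N)$ amortized time per operation. Using the caps as weights, we delete each column as it is scanned and reinsert it after its update. This takes $O(1)$ operations per scan. ∎

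**Theorem 5.3.** *If $H$ satisfies (4), shortest paths from vertex $1$ to all vertices can be found in $O(n\lg^3 n)$ expected time. Consequently, over a naturally ordered nonnegative monoid, the unrestricted problem takes $O(n\lg^3 n)$ expected time if the monoid is self-strict, and $\Theta(n^2)$ time otherwise.*

*Proof.* To solve an interval of vertices, solve its left half, relax all edges from the left half to the right half, and then solve the right half. The relaxation asks for the column minima of $d[i]*c[i,j]$, where $d[i]$ is the distance to $i$ and is omitted for $i=1$. This array and its transpose are algebraic Monge, so Lemma 5.2 applies. There are $O(\lg n)$ levels of recursion. The second statement follows from the first, Theorem 2.2, and the ordinary quadratic dynamic program. ∎

For bottleneck costs, this allows a weaker hypothesis than the strict bottleneck Monge property of [4], at the price of randomization and logarithmic factors.

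**Corollary 5.4.** *Suppose real costs satisfy (1) with $*=\max$. Suppose also that whenever $c[i,j]=c[i',j']=\max\{c[i,j'],c[i',j]\}$ in (1), all four entries are equal. Then a bottleneck shortest path can be found in $O(n\lg^3 n)$ expected time.*

*Proof.* The hypotheses say exactly that the pairs $(c[i,j],1)$ are algebraic Monge in the time–cost semigroup. The first coordinate of a path's cost is its bottleneck. ∎

For example, the pattern $\begin{bmatrix}1&0\\2&2\end{bmatrix}$ is allowed here, although it is neither strict bottleneck Monge nor totally monotone.

## 6 A Monoid That Separates One Destination from All Destinations

The algorithm of Section 4 does not find the distance in $H$ to every vertex. We show that no algorithm with its probe bound can.

**Theorem 6.1.** *There is a self-strict nonnegative monoid over which computing all distances from vertex $1$ needs $\Omega(n^2)$ expected probes, even with error probability $1/3$.*

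*Proof.* Order the monomials in variables $x_1,x_2,\dots$ by degree and then lexicographically. Call a monomial *pure* if it is a positive power of one variable. Let $H$ consist of the pairs $(u,t)$, where $u$ is a monomial, $t$ is a nonnegative integer, and $t=0$ unless $u$ is pure. Order the pairs lexicographically and put

$$(u,t)*(v,t')=\begin{cases}(uv,\,t+t')&\text{if } uv\text{ is pure,}\\ (uv,\,0)&\text{otherwise.}\end{cases}$$

However a product is bracketed, its second coordinate is the sum of the second coordinates if its monomial is pure, and $0$ otherwise. So $*$ is associative. It is commutative and compatible with the order, and the identity $\varepsilon=(1,0)$ is the least element.

To check self-strictness, let $(u,t)\prec(v,t')$. If $u<v$, then $uv<v^2$. If $u=v$, then $u$ is pure and $t+t'<2t'$.

Let $h=\lceil n/2\rceil$, $U=\{2,\dots,h\}$ and $W=\{h+1,\dots,n\}$. Put $z=(x_1x_2,0)$, and let $b_j=\varepsilon$ for $j\in U$ and $b_j=(x_j,1)$ for $j\in W$. Define

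$$c[i,j]=\begin{cases}b_j&\text{if } (i,j)\text{ goes from }1\text{ to }U\text{ or from }U\text{ to }W,\\ z*b_j&\text{otherwise.}\end{cases}$$

In (1), equality holds if $i,i'$ lie in the same one of the blocks $\{1\},U,W$, or if $j,j'$ do. The only other case is $i=1$, $i',j\in U$ and $j'\in W$. There the inequality reads $b_{j'}\preceq z*z*b_{j'}$, which is true.

Now lower one entry $(p,q)\in U\times W$ from $b_q$ to $(x_q,0)$. An edge incomparable with $(p,q)$ has a different head, and it does not go from $1$ to $U$. Its cost therefore involves a variable other than $x_q$. So the change leaves every right side of (1) unaltered, and it cannot raise a left side. The costs remain algebraic Monge.

The distance to $q$ is now $(x_q,0)$, while the distance to every other $j\in W$ is $b_j$. Hence one list of distances is correct for at most $|U|$ of these $|U||W|$ inputs. Lemma 2.1 gives a lower bound of $\tfrac23|U||W|-|U|=\Omega(n^2)$. ∎
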